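# A Nearly Tight Lower Bound for Privacy-Preserving Public Information in Sequential Resource Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Morgenstern, Sharma and Smith showed that differentially private public counters bring greedy players within a polylogarithmic factor of optimal welfare in sequential resource-sharing games. Could better announcements, or more cooperative players, make this factor constant? We show that they cannot.

Suppose there are $n$ players and $m\ge n$ resources, with $\delta\le1/n$ and $e^{-\sqrt{\ln n}/20}\le\epsilon\le1$, and let $L=(\ln n)/\epsilon$. For every $(\epsilon,\delta)$-private mechanism that observes past actions, and every choice of strategies, some game fixed in advance has competitive ratio $\Omega(L/\log L)$ in expectation. For constant $\epsilon$ this is $\Omega(\log n/\log\log n)$. When $\delta=0$, the bound holds even if the mechanism reads each arriving player's whole set of options.

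A simple counter gives greedy players ratio $O(L)$ in expectation, so the bound is tight up to a factor $O(\log L)$. If the guarantee must hold with probability one, and $m$ and $1/\delta$ are also polynomial in $n$, the optimal ratio is $\Theta(L)$.

## 1 Introduction

Agents who compete for scarce resources need to know which ones are already crowded. A regulator who sees their choices can tell them, but may have to keep each individual choice confidential. Blum, Morgenstern, Sharma and Smith [2] showed that these aims are compatible. In their resource-sharing game, greedy play against exact counts has constant competitive ratio. Against $(\epsilon,\delta)$-private counts it has ratio $O(\log n\cdot\log(nm/\delta)/\epsilon)$. They proposed studying other ways of announcing private information.

This paper determines, up to a small factor, how much any other way can help. The main result is a lower bound that assumes nothing about the form of the announcements or about how players respond to them.

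### 1.1 Game Model

There are $n$ players and resources $0,1,\dots,m$. Players arrive one at a time. Player $t$ privately knows a nonempty set $A_t$ of resources and chooses one $a_t\in A_t$. Each resource $r$ has a public, nonincreasing value curve $V_r\ge0$, and a player who chooses $r$ after $c$ others have done so receives $V_r(c)$. The social welfare $SW$ is the sum of the payoffs, and $OPT$ is its maximum over feasible choices.

In a *matching game*, resource $0$ is worthless. Every other resource is worth $1$ to its first user and $0$ afterwards. Welfare is then the number of distinct resources chosen from $[m]$.

**Illustrative Example.** Let each player have two options: a resource common to everyone, and one of her own. A private counter is slow to report that the common resource is gone, so greedy players may waste many choices on it. But players who toss a fair coin obtain half the optimum with no information at all. Inaccurate counting therefore need not cause low welfare.

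### 1.2 Information Model

Before player $t$ acts, a randomized mechanism that has seen $a_1,\dots,a_{t-1}$ publishes an announcement $y_t$. This may consist of counts, prices, rankings or anything else. The mechanism may know the value curves. The whole sequence of announcements must be differentially private.

### 1.3 Players' Behavior

We consider two classes of behavior.

1. **Greedy strategies.** The announcement gives a number $y_{t,r}$ for each resource, and player $t$ maximizes $V_r(y_{t,r})$ over $A_t$. The upper bounds use these strategies.
2. **Arbitrary strategies.** Player $t$ uses any rule $d_t(y_{\le t},A_t)\in A_t$. The rules may share random coins, and may be designed together with the mechanism to maximize welfare. The lower bounds hold for this class, which includes the greedy and undominated strategies of [2].

A mechanism and strategy profile have ratio $\rho$ *in expectation* if $OPT\le\rho\,\mathbb E[SW]$ in every game. They have ratio $\rho$ *with probability one* if $OPT\le\rho\,SW$ almost surely in every game. The guarantee of [2] quoted above is of the second kind.

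### 1.4 Statement of Main Results

Write
$$\nu=\min\{n,m,1/\delta\},\qquad L=\frac{\ln\nu}{\epsilon}.$$
All our lower bounds assume that
$$\nu\text{ exceeds an absolute constant}\qquad\text{and}\qquad e^{-\sqrt{\ln\nu}/20}\le\epsilon\le1.\tag{1}$$

Every $(\epsilon,\delta)$-private mechanism, with arbitrary strategies, has ratio $\Omega(L/\log L)$ in expectation, even on matching games (Theorem 1).

In the other direction, for $\epsilon\le1$ greedy players can attain $O(\log n/\epsilon)$ in expectation with $\delta=0$. With $\delta>0$ they can attain $O(\log(nm/\delta)/\epsilon)$ with probability one (Theorem 2). Every probability-one guarantee is $\Omega(L)$ (Theorem 3). So when $m$ and $1/\delta$ are $n^{\Theta(1)}$, the guarantee of [2] can be improved by one logarithmic factor and no more.

The lower bound extends to market sharing and, in weaker form, to polynomially decaying curves (Corollary 1). For $\delta=0$ it also covers mechanisms that read the sets $A_t$ (Theorem 4).

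### 1.5 Related Work

Private counters under continual observation are due to Dwork et al. [8] and Chan et al. [3]. Tight bounds on their additive error were recently proved by Bairaktari, Dahl and Larsen [1] and by Harrison and Leeman [11]. Cohen et al. [4] proved a logarithmic lower bound for merely detecting that a count has crossed a threshold. These results concern outputs that must be accurate, whereas our announcements need not estimate anything. The last step of our proof is a packing argument over times, an idea already used in [8].

Hsu et al. [13] introduced the billboard model for private allocation and showed that constant supply forces an additive loss of $\Omega(n)$. Yang et al. [16] prove a constant-factor loss for jointly private online allocation. Cummings et al. [5] show that a fully informed coordinator must broadcast $\Omega(n/\rho^4)$ bits to obtain a $\rho$-approximate matching. Like them, and like Dobzinski, Nisan and Oren [7], we hide useful resources among popular ones. To our knowledge, no earlier result ruled out a constant ratio in expectation at constant $\epsilon$.

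Dinitz et al. [6] prove a degree lower bound, logarithmic in the inverse failure probability, for edge-private matchings decoded from a public graph. This is the closest relative of Theorem 3. Theorem 2 combines the sparse-vector partitioning of Dwork et al. [9] with the perceived-value argument of [2]. Its purpose is to show how little the lower bounds can be improved.

## 2 Privacy-preserving public announcements

We use the privacy notion of [2]. A *response map* for player $t$ is a function from histories $y_{\le t}$ to resources. A strategy becomes a response map once the player's set and coins are fixed.

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-private* if, for any two profiles of response maps that differ for one player, the resulting announcement sequences $y,y'$ satisfy $\mathbb P[y\in S]\le e^\epsilon\mathbb P[y'\in S]+\delta$ for all events $S$.

If the profiles differ for $g$ players, iterating gives the group privacy bound $e^{g\epsilon}(\mathbb P[y'\in S]+g\delta)$.

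We use the following standard facts about relative entropy, measured in nats:

- the chain rule, and the bound $\mathrm{KL}(P\|Q)\le\sum_a(P(a)-Q(a))^2/Q(a)$;
- Pinsker's inequality, $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$;
- the variational inequality, $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.

All intervals below are intervals of integers.

## 3 Resource Sharing

**Theorem 1.** *Assume (1). For every $(\epsilon,\delta)$-private mechanism and every strategy profile, there is a matching game with $OPT>0$ and*
$$OPT\ \ge\ \Omega\!\left(\frac{L}{\log L}\right)\cdot\mathbb E[SW].$$

The hard game gives each resource a random lifetime during which players may be interested in it. Long lifetimes begin exactly as short ones do. If a short-lived resource is likely to be chosen, then a longer-lived one is likely to be chosen early. To avoid waste, the announcements must then steer players away from it. But this reveals when its lifetime began, which privacy forbids until many players have been affected by the resource.

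The main difficulty is that an arbitrary strategy can react to a resource without choosing it, for instance by hashing the set $A_t$. Removing one resource may then change too many actions for group privacy to apply. Section 3.2 overcomes this.

### 3.1 Resources with random lifetimes

We may assume $n=m$, by ignoring surplus resources or giving the last $n-m$ players the set $\{0\}$. Put
$$k=\lceil\log_2L\rceil,\quad \lambda=\lfloor\nu^{1/(20k)}\rfloor,\quad K=\left\lfloor\frac{\ln\lambda}{4\epsilon}\right\rfloor,\quad \ell_j=\lceil\sqrt n\,\rceil\lambda^j,\quad q=\frac1{\ell_0}.$$
By (1), $\ln L\le\sqrt{\ln\nu}/19$. Hence $k\le\sqrt{\ln\nu}/12$ and $\ln\lambda\ge\sqrt{\ln\nu}/2$. It follows that
$$K=\Theta(L/\log L),\qquad K\le L\le\lambda^{1/4},\qquad Ke^{\epsilon K}\le\lambda^{1/2},\qquad \lambda^k\le\nu^{1/20},\qquad \ell_k\le n.\tag{2}$$

Each $r\in[n]$ independently draws a pair $\theta_r=(s_r,j_r)$ with independent coordinates.

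- The *start* $s_r$ is uniform on $\{-n+1,\dots,n\}$.
- The *level* $j_r\in\{0,\dots,k\}$ equals $j$ with probability $\pi_j\propto2^{-j}$. Thus $\pi_j=2\pi_{j+1}$ and $\pi_k\le1/L$.

The *lifetime* of $r$ is $J_r=[s_r,s_r+\ell_{j_r})$. Given $\theta$, the set $A_t$ contains resource $0$, and contains each $r$ with $t\in J_r$ with probability $q$. All these inclusions are independent.

We will bound the expected welfare on this distribution for every deterministic strategy profile. Averaging over the players' coins then covers randomized profiles.

**Lemma 1.** $\mathbb E[OPT]\ge n/11$.

*Proof.* Call $(t,r)\in[n]^2$ an edge if $r\in A_t$ and $t\in[s_r,s_r+\ell_0)$. Each pair is an edge with probability $(\ell_0/2n)q=1/(2n)$. Given that it is, $r$ has no other edge with probability at least $(1-q)^{\ell_0-1}\ge1/e$. Independently, $t$ has no other edge with probability at least $1/2$. The isolated edges form a matching of expected size at least $n/(4e)$. ∎

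### 3.2 Arbitrary strategies

Fix $\theta$, a time $t$ and a history $y_{\le t}$. Let $A$ be a fresh draw of $A_t$ given $\theta$. For $r\in[n]$, let $P_r^0$ and $P_r^1$ be the laws of
$$d_t(y_{\le t},A\setminus\{r\})\qquad\text{and}\qquad d_t(y_{\le t},A\cup\{r\}).$$
These are defined whether or not $t\in J_r$, and neither depends on $\theta_r$.

Let $\Lambda=n^{1/4}$. An action $a$ *points to* $r$ if $P_r^1(a)>\Lambda P_r^0(a)$. Player $t$ *signals* $r$ if $r\in A_t$ and $a_t$ points to $r$. Let $N_r$ be the number of players who signal $r$. Since $P_r^0(r)=0$, a player who chooses $r$ almost surely signals it.

We first show that a player signals only a few resources on average. The argument is in the spirit of entropy proofs of Chang's lemma.

**Lemma 2.** $\sum_r\mathbb E[N_r]\le5n$.

*Proof.* Fix $\theta,t,y_{\le t}$, and let $P$ be the law of $a_t$. For $a$ with $P(a)>0$, let $M(a)$ be the set of $r$ such that $t\in J_r$ and $a$ points to $r$. Given $a_t=a$, the expected number of resources signalled is
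$$\mu(a)=\mathbb E\big[\,|A_t\cap M(a)|\ \big|\ a_t=a\big]=\sum_{r\in M(a)}\frac{qP_r^1(a)}{P(a)}.$$
Put $z=\Lambda/2$. For $r\in M(a)$, using $q\le1/\Lambda$, we have
$$P(a)=(1-q)P_r^0(a)+qP_r^1(a)\le P_r^1(a)/z.$$
Hence $\mu(a)\ge qz|M(a)|$. By Jensen's inequality and independence of the inclusions,
$$z^{\mu(a)}\le\frac{\mathbb E\big[z^{|A_t\cap M(a)|}\big]}{P(a)}\le\frac{e^{qz|M(a)|}}{P(a)}\le\frac{e^{\mu(a)}}{P(a)}.$$
So $\mu(a)\ln(z/e)\le\ln(1/P(a))$. There are $n+1$ actions, so averaging over $a\sim P$ gives $\mathbb E[\mu(a)]\le\ln(n+1)/\ln(z/e)\le5$. Now sum over $t$. ∎

Next we show that signals account for almost all of a resource's effect on play. Fix $r$ and the parameters $\theta_{-r}$ of the other resources. Let $h_t=h_t(y_{\le t})$ be the $P_r^1$-probability of the actions that point to $r$.

Let $\omega$ consist of independent variables $X_t\sim\mathrm{Bernoulli}(q)$ and $U_t,U_t'\sim\mathrm{Uniform}[0,1]$, for $t\in[n]$. Define
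$$O=\{t\in[n]:X_t=1\text{ and }U_t<h_t\}.$$
Whether $t\in O$ is determined by $\omega$ and $y_{\le t}$.

For an interval $J$, the *idealized run* uses the same mechanism, but player $t$ uses $U_t'$ to draw her action as follows.

- If $t\in O\cap J$, she *deviates*: she draws from $P_r^1$ conditioned on pointing to $r$.
- Otherwise she draws from $P_r^0$.

Write $Q_J$ for the resulting law of $(\omega,y)$, and put $Q=Q_\emptyset$ and $\tau=\nu^{-1/10}$.

**Lemma 3.** *For every $\theta_r$, the law of $N_r$ given $\theta$ is within total variation distance $\tau$ of the law of $|O\cap J_r|$ under $Q_{J_r}$.*

*Proof.* Record each action together with a bit, which marks a signal of $r$ in the real run and a deviation in the idealized run. We compare the two laws of this pair given a common past. They agree when $t\notin J_r$.

Suppose $t\in J_r$. Let $R$ be the restriction of $P_r^1$ to actions that do not point to $r$, so $R\le\Lambda P_r^0$. Where the bit is $1$, both laws equal $q(P_r^1-R)$. Where it is $0$, the real law is $(1-q)P_r^0+qR$ and the idealized law is $(1-qh_t)P_r^0$. The relative entropy of this step is therefore at most
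$$\sum_a\frac{q^2\big(R(a)-(1-h_t)P_r^0(a)\big)^2}{(1-q)P_r^0(a)}\le\frac{q^2(\Lambda+1)}{1-q}\le2q^2\Lambda.$$
There are at most $\ell_k$ such steps. By the chain rule, the total is at most $2q\lambda^k\Lambda\le2n^{-1/5}$. Pinsker's inequality gives distance at most $n^{-1/10}\le\tau$. ∎

### 3.3 Privacy and the timing of signals

Throughout this subsection, we couple idealized runs by using the same $\omega$ and the same coins for the mechanism. The runs $Q_J$ and $Q$ agree up to and including the announcement at the first time in $O\cap J$. So for every initial segment $J'$ of $J$,
$$Q_J[O\cap J'\ne\emptyset]=Q[O\cap J'\ne\emptyset].\tag{3}$$

The deviating players are determined adaptively, so we need a suitable form of group privacy.

**Lemma 4.** *Let $|J|\le\ell_k$, and let $E$ be an event about $(\omega,y)$ on which $|O\cap J|\le K$. Then $Q_J[E]\le e^{\epsilon K}Q[E]+\tau$.*

*Proof.* Let $Q^i$ be the run in which only the first $i$ players of $O\cap J$ deviate. Given $\omega$, this is a profile of response maps. We have $Q^0=Q$. Also $Q^K[E]=Q_J[E]$, because these two runs agree unless both reach a $(K+1)$st element of $O\cap J$.

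Fix $\omega$ and $i\ge1$. Let $T$ be the $i$th element of $O\cap J$, or $\infty$ if there is none. It is the same in the runs $Q^{i-1}$ and $Q^i$, and they coincide when $T=\infty$.

For a fixed $t$, take the profile of $Q^{i-1}$ and give player $t$ alone her map from $Q^i$. This run has the same $T$, and it coincides with $Q^i$ when $T=t$. Definition 1 gives
$$Q^i[E,\,T=t\mid\omega]\le e^\epsilon Q^{i-1}[E,\,T=t\mid\omega]+\delta.$$
Only times $t\in J$ with $X_t=1$ can occur, and their expected number is at most $\lambda^k$. Summing over these times and averaging over $\omega$ gives $Q^i[E]\le e^\epsilon Q^{i-1}[E]+\lambda^k\delta$. After $K$ steps the additive term is at most $Ke^{\epsilon K}\lambda^k\delta\le\nu^{-9/10}\le\tau$, by (2). ∎

The last ingredient says that few long windows can be active near their start and quiet overall. For a function $z$ on $\mathbb Z$, write $z(J)=\sum_{t\in J}z(t)$.

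**Lemma 5.** *Let $z:\mathbb Z\to\mathbb R_{\ge0}$ have finite support, and let $u,v$ be positive integers with $v\ge2u$. Then*
$$\sum_s z([s,s+u))\,\mathbf 1\big[z([s,s+v))\le K\big]\ \le\ \frac{2Ku}{v}\,\#\{s:z([s,s+v))>0\}.$$

*Proof.* Call $t$ sparse if $z([t,t+v-u])\le K$, and let $z'$ be the restriction of $z$ to sparse points. If $z([s,s+v))\le K$, every point of $[s,s+u)$ is sparse. So the left side is at most $u\,z'(\mathbb Z)$.

An interval of length $v-u+1$ has $z'$-mass at most $K$, as one sees from its first sparse point. An interval of length $v$ therefore has $z'$-mass at most $2K$. Hence
$$v\,z'(\mathbb Z)=\sum_sz'([s,s+v))\le2K\,\#\{s:z([s,s+v))>0\}.\qquad∎$$

*Proof of Theorem 1.* Fix $r$ and $\theta_{-r}$. With $s$ ranging over the $2n$ possible starts, define
$$w_j=\frac1{2n}\sum_sQ\big[O\cap[s,s+\ell_j)\ne\emptyset\big],\qquad \mu_j=\mathbb E[N_r\mid\theta_{-r},\,j_r=j].$$
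Since $\ell_j\le n$, these starts include every integer $s$ whose window meets $[n]$.

Let $j<k$, and put $J=[s,s+\ell_{j+1})$ and $J'=[s,s+\ell_j)$. Let $E_s$ be the event that $O$ meets $J'$ and $|O\cap J|\le K$. By (3),
$$Q[O\cap J'\neq\emptyset]\le Q_J[\,|O\cap J|>K\,]+Q_J[E_s].$$
Average over $s$. By Lemma 3 and Markov's inequality, the first term on the right contributes at most $\mu_{j+1}/K+\tau$.

For the second term, Lemma 5 applied to the indicator of $O$ gives $\frac1{2n}\sum_sQ[E_s]\le(2K/\lambda)w_{j+1}$. By (2), $2Ke^{\epsilon K}/\lambda\le1/4$. Lemma 4 now yields
$$w_j\le\frac{\mu_{j+1}}K+\frac{w_{j+1}}4+2\tau.$$

Let $W=\sum_j\pi_jw_j$. Multiply the last inequality by $\pi_j=2\pi_{j+1}$, sum over $j<k$, and use $w_k\le1$:
$$W\le\pi_k+\frac{2\,\mathbb E[N_r\mid\theta_{-r}]}K+\frac W2+2\tau.$$
If $r$ is chosen then $N_r\ge1$. So by Lemma 3 and (3),
$$\mathbb P[r\text{ is chosen}\mid\theta_{-r}]\le W+\tau\le\frac2L+\frac{4\,\mathbb E[N_r\mid\theta_{-r}]}K+5\tau.$$
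Average over $\theta_{-r}$, sum over $r$, and apply Lemma 2. Since $K\le L=\nu^{o(1)}$,
$$\mathbb E[SW]\le n\left(\frac2L+\frac{20}K+5\tau\right)\le\frac{23n}K.\tag{4}$$
By Lemma 1, $\mathbb E[OPT]\ge(K/253)\,\mathbb E[SW]$. Games with $OPT=0$ contribute to neither side, so some fixed game with $OPT>0$ satisfies the same inequality. ∎

## 4 Private Counters with Logarithmic Competitive Ratio

**Theorem 2.** *Let $n\ge2$ and $0<\epsilon\le1$. There are monotone counters under which greedy players, in every resource-sharing game, have ratio*

1. *$O(\log n/\epsilon)$ in expectation, with $(\epsilon,0)$-privacy;*
2. *$O(\log(nm/\delta)/\epsilon)$ with probability one, with $(\epsilon,\delta)$-privacy, for any $0<\delta<1$.*

The counters have a parameter $B$. Split each resource $r$ into *copies* $\gamma=(r,c)$, for $0\le c<n$, with values $v_\gamma=V_r(c)$. Each copy starts open, with count $x_\gamma=0$ and secret threshold $2B+\mathrm{Lap}(4/\epsilon)$. Round $t$ has three steps.

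1. For each $r$, announce the least $c$ such that $(r,c)$ is open, or $n$ if there is none.
2. If the player chooses a resource $r$ showing $c<n$, increment $x_{(r,c)}$.
3. Close each open copy $\gamma$ for which $x_\gamma+\mathrm{Lap}(8/\epsilon)$, with fresh noise, reaches its threshold.

Each copy runs the AboveThreshold algorithm. With these noise scales, its answers are $(\epsilon/2,0)$-private when every query changes by at most one [10, Theorem 3.23].

*Proof of Theorem 2.* We begin with privacy. Fix the complete record of closures, which determines the announcements. Under two neighboring profiles, this record leads to the same actions for all but one player. The count sequences therefore differ for at most two copies, by at most one at each time. The probability of the record is a product of AboveThreshold probabilities, one per copy, so it changes by a factor of at most $e^\epsilon$.

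For welfare, draw all noise in advance. Let $M_\gamma$ be the magnitude of the threshold noise of $\gamma$ plus the largest magnitude among its $n$ test noises. Then $x_\gamma\le2B+M_\gamma+1$ at all times. If $M_\gamma<2B$, the copy cannot close while its count is zero.

From now on $x_\gamma$ denotes the final count. Let $U=\sum_\gamma v_\gamma\mathbf 1[x_\gamma\ge1]$. Let $F$ be the sum of $V_r(n)$ over all choices of a resource $r$ showing $n$. The curves are nonincreasing, so $SW\ge U+F$. The players' perceived values $V_{a_t}(y_{t,a_t})$ sum to $\sum_\gamma v_\gamma x_\gamma+F$.

An optimal allocation assigns distinct copies $\gamma(t)$ to the players. Suppose $M_{\gamma(t)}<2B$. If $\gamma(t)$ is open when $t$ arrives, her perceived value is at least $v_{\gamma(t)}$. If it is closed, it contributes to $U$. Hence
$$\sum_tv_{\gamma(t)}\mathbf 1[M_{\gamma(t)}<2B]\le\sum_\gamma v_\gamma x_\gamma+F+U.\tag{5}$$

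*Part 1.* Take $B=(12+8\ln n)/\epsilon$. Then $\mathbb E[M_\gamma]\le B$, so $\mathbb P[M_\gamma<2B]\ge1/2$.

Let $D_\gamma$ be the event that $\gamma$ would be incremented if it were never allowed to close. This event is independent of $M_\gamma$. If $x_\gamma\ge1$ then $D_\gamma$ holds. Conversely, $D_\gamma$ and $M_\gamma<2B$ together imply $x_\gamma\ge1$. Therefore
$$\mathbb E[x_\gamma]\le(3B+1)\,\mathbb P[D_\gamma]\le8B\,\mathbb P[x_\gamma\ge1].$$
Taking expectations in (5) gives $OPT\le18B\,\mathbb E[SW]$.

*Part 2.* Let $b=\ln(4(m+1)n(n+1)/\delta)$ and $B=12b/\epsilon$. Replace by zero every noise value whose magnitude exceeds $b$ times its scale. This changes the run with probability at most $\delta/4$. Since $1+e^\epsilon\le4$, the mechanism is $(\epsilon,\delta)$-private. Now $M_\gamma\le B$ always, and (5) gives $OPT\le(3B+2)\,SW$. ∎

For probability-one guarantees, the factor $\log L$ in Theorem 1 can be removed.

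**Theorem 3.** *Assume (1). If an $(\epsilon,\delta)$-private mechanism and a strategy profile have ratio $\rho$ with probability one on matching games, then $\rho\ge L/4$.*

*Proof.* There are finitely many matching games, so we may fix the players' coins and keep the guarantee. Let $T=\lfloor L/4\rfloor$. For $r\in[m]$, let $Q_r$ be the law of the announcements when players $1,\dots,T+1$ choose $r$ and the rest choose $0$. Let $Q_0$ be the law when everyone chooses $0$.

Say that $r$ *beats* $r'\in[m]\setminus\{r\}$ at time $t$ if $d_t(y_{\le t},\{r,r'\})=r$. Let $E_r$ be the event that $r$ beats fewer than $T$ resources at some time in $\{2,\dots,T+1\}$. A tournament has fewer than $2T$ vertices of outdegree below $T$, so some $r$ has $Q_0[E_r]\le2T^2/m$. By group privacy and (1),
$$Q_r[E_r]\le e^{\epsilon(T+1)}\left(\frac{2T^2}m+(T+1)\delta\right)\le\nu^{-3/4+o(1)}<1.$$

Outside $E_r$, we can pick distinct resources $r_2,\dots,r_{T+1}$ such that $r$ beats $r_t$ at time $t$. Some fixed such list works with positive $Q_r$-probability. Consider the game with $A_1=\{r\}$, with $A_t=\{r,r_t\}$ for $2\le t\le T+1$, and with $A_t=\{0\}$ afterwards. It has $OPT=T+1$, while $SW=1$ with positive probability. ∎

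## 5 Extensions

Inequality (4) bounds the number of distinct resources chosen, whatever their values. It therefore applies to other games from [2]. In *unit market sharing*, all users of a resource in $[m]$ split a total value of $1$.

**Corollary 1.** *Assume (1). Every $(\epsilon,\delta)$-private mechanism, with arbitrary strategies, has ratio $\Omega(L/\log L)$ in expectation in unit market sharing. If instead $V_r(c)=(c+1)^{-p}$ for all $r\in[m]$ and a constant $p>0$, the ratio in expectation is*

- *$\Omega(L/\log L)$ for $p>1$;*
- *$\Omega(L/\log^2L)$ for $p=1$;*
- *$\Omega((L/\log L)^p)$ for $p<1$.*

*Proof.* Use the distribution of Section 3.1. Lemma 1 holds in each case. Let $D$ be the number of distinct resources chosen from $[n]$, so $\mathbb E[D]\le23n/K$. In market sharing, $SW=D$.

For the curves, let $G$ interpolate $x\mapsto\sum_{c<x}(c+1)^{-p}$ linearly. By concavity $SW\le D\,G(n/D)$, and this bound is concave and nondecreasing in $D$. So $\mathbb E[SW]=O(nG(K)/K)$, which gives the three cases. ∎

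One might hope to avoid the lower bound by telling the mechanism more. An *online billboard mechanism* reads $A_1,\dots,A_t$ before publishing $y_t$. It is $\epsilon$-private if changing one set changes the probability of any event about $y$ by a factor of at most $e^\epsilon$.

**Theorem 4.** *Assume (1) with $\delta=0$. Every $\epsilon$-private online billboard mechanism, with arbitrary strategies, has ratio $\Omega(L/\log L)$ in expectation on matching games.*

The proof, in Appendix A, uses the same random games with an information bound in place of Lemmas 2–4.

## 6 Discussion and Open Problems

In the parameter range of the abstract, redesigning both the announcements and the players' behavior can improve on greedy play against a simple counter by at most a factor $O(\log L)$. We have not closed this last gap. For constant $\epsilon$, the optimal ratio in expectation lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

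Some lower limit on $\epsilon$ is necessary, since uninformed random choice has ratio $O(\sqrt n)$ in matching games [7]. We do not know whether a nearly logarithmic dependence on $n$ persists when $\delta=n^{-o(1)}$, or whether Theorem 4 holds under approximate privacy.

## References

[1] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[2] A. Blum, J. Morgenstern, A. Sharma, A. Smith. Privacy-preserving public information for sequential games. arXiv:1402.4488, 2014.

[3] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[4] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028, 2024.

[5] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu. Coordination complexity: small information coordinating large populations. ITCS 2016.

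[6] M. Dinitz, G. Z. Li, Q. C. Liu, F. Zhou. Edge-private matching kernels through local decoding. arXiv:2501.00926.

[7] S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC 2014.

[8] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[9] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.

[10] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[11] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[13] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.

[14] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

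[15] M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. IEEE Trans. Inf. Theory, 2016.

[16] J. Yang, X. Zhou, M. Mushsharat, S. Ren. Online allocation with differential privacy. arXiv:2611.17554, 2026.

## A Analysis of Online Billboard Mechanisms

Pure privacy bounds the total information that the announcements carry about $\theta$. To divide this bound among the resources, we must approximate a resource's chance of being chosen without knowing all the other parameters. The next lemma lets us hide a constant fraction of them. It is a strong data processing argument with the standard tensorization step [15].

Keep the notation of Section 3.1 and let $\eta=1/100$. Let $H\subseteq[n]$ contain each index independently with probability $\eta$. Given $H$, let $\xi_i=0$ for $i\in H$, and let the other $\xi_i$ be independent $\mathrm{Bernoulli}(q/(1-\eta))$. Unconditionally, the $\xi_i$ are independent $\mathrm{Bernoulli}(q)$.

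**Lemma 6.** *Let $\phi:\{0,1\}^n\to[0,n]$, and put $Z=\mathbb E[\phi(\xi)]$ and $Z^H=\mathbb E[\phi(\xi)\mid H]$. Then*
$$\min\{1,Z\}\le2\,\mathbb E\min\{1,Z^H\}+1/n.$$

*Proof.* We may assume $Z\ge1/n$. The set $H$ can be generated from $\xi$ by including each $i$ with $\xi_i=0$ independently with probability $\eta/(1-q)$.

Suppose one input bit is $\mathrm{Bernoulli}(p)$ instead of $\mathrm{Bernoulli}(q)$. The relative entropy of the output bit is at most
$$\frac{\eta(p-q)^2}{(1-q)^2(1-\eta)}\le2\eta(p-q)^2.$$
By Hoeffding's bound [12, Theorem 1], the relative entropy of the input bit is at least
$$\frac{(p-q)^2}{1-2q}\ln\frac{1-q}q\ge\frac{(p-q)^2\ln n}3.$$
So one coordinate contracts relative entropy by a factor $\kappa=6\eta/\ln n$.

Now reweight the law of $\xi$ by $\phi/Z$. The resulting law of $H$ has density $Z^H/Z$. Let $H_i$ be the indicator of $i\in H$, and let $\mathrm{KL}(\cdot)$ denote relative entropy from the original law. Then
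$$\mathrm{KL}(H)=\sum_i\mathrm{KL}(H_i\mid H_{<i})\le\kappa\sum_i\mathrm{KL}(\xi_i\mid H_{<i})\le\kappa\sum_i\mathrm{KL}(\xi_i\mid\xi_{<i})=\kappa\,\mathrm{KL}(\xi).$$
The second inequality is convexity, since $H_{<i}$ is generated from $\xi_{<i}$.

As $\mathrm{KL}(\xi)\le\ln(n/Z)\le2\ln n$, Pinsker's inequality gives $\mathbb E|Z^H/Z-1|\le\sqrt{24\eta}<1/2$. Therefore
$$\mathbb E\min\{1,Z^H\}\ge\min\{1,Z\}\,\mathbb E\min\{1,Z^H/Z\}\ge\tfrac12\min\{1,Z\}.\qquad∎$$

*Proof of Theorem 4.* Draw the game as in Section 3.1 and fix the players' coins. Take $(H,\xi)$ independent of the run. Define
$$A_t(\xi)=\{0\}\cup\{i:t\in J_i,\ \xi_i=1\},\qquad \phi_{r,J}(\xi)=q\sum_{t\in J\cap[n]}\mathbf 1\big[d_t(y_{\le t},A_t(\xi)\cup\{r\})=r\big].$$
With $\theta$ and $y$ held fixed, let $Z_r(J)$ and $Z_r^H(J)$ be the two averages of $\phi_{r,J}$ from Lemma 6. Each player chooses one resource, so $\sum_rZ_r(J_r)\le n$.

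*Step 1: bounding the chance that $r$ is chosen.* By privacy and Bayes' rule, the law of $A_t$ given $(\theta,A_{<t},y_{\le t})$ is at most $e^\epsilon$ times its law given $\theta$. So, for $t\in J_r$, the conditional probability that $a_t=r$ is at most $eZ_r(\{t\})$.

Sum this over the times $t\in J_r$ with $Z_r(J_r\cap[1,t])\le1$. A choice of $r$ at any other time requires $Z_r(J_r)>1$. Hence
$$\mathbb P[r\text{ is chosen}]\le(e+1)\,\mathbb E\min\{1,Z_r(J_r)\}.$$

*Step 2: moving up one level.* Let $J_r^-=[s_r,s_r+\ell_{j_r-1})$, or $\emptyset$ if $j_r=0$. Given $\theta_{-r}$ and $s_r$, the announcements before time $s_r+\ell_j$ have the same law at levels $j$ and $j+1$. Since $\pi_j=2\pi_{j+1}$,
$$\mathbb E\min\{1,Z_r(J_r)\}\le\pi_k+2\,\mathbb E\min\{1,Z_r(J_r^-)\}.$$
Put
$$f_r=\min\{1,Z_r^H(J_r^-)\}\,\mathbf 1[Z_r^H(J_r)\le K].$$
Markov's inequality gives $\sum_r\mathbb P[Z_r^H(J_r)>K]\le n/K$. Together with Step 1 and Lemma 6, this yields
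$$\mathbb E[SW]\le\frac{4n}L+8+\frac{16n}K+16\sum_r\mathbb E[f_r].\tag{6}$$

*Step 3: charging to information.* Fix $H$ and let $Y=(y,\theta_{[n]\setminus H})$. The sequence $z(t)=Z_r^H(\{t\})$ is determined by $Y$, so $f_r$ is a function of $(\theta_r,Y)$. If $\theta_r$ is replaced by an independent copy, Lemma 5 bounds the mean of $f_r$ by $2K/\lambda$.

Let $\beta=(\ln\lambda)/4$. Since $0\le f_r\le1$, we have $e^{\beta f_r}\le1+e^\beta f_r$. The variational inequality and (2) give
$$\beta\,\mathbb E[f_r\mid H]\le I(\theta_r;Y)+2Ke^\beta/\lambda\le I(\theta_r;Y)+\epsilon.$$
The $\theta_r$ are independent, so
$$\sum_{r\in H}I(\theta_r;Y)\le I(\theta_H;y\mid\theta_{[n]\setminus H})\le I(\theta;y)\le\epsilon n.$$
The last inequality, as in [14], holds because the laws of $y$ in any two games are within a factor $e^{\epsilon n}$. Thus
$$\sum_{r\in H}\mathbb E[f_r\mid H]\le\frac{2\epsilon n}\beta\le\frac{2n}K.$$

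The function $\phi_{r,J}$ ignores $\xi_r$, so $f_r$ is independent of the event $r\in H$. Averaging over $H$ gives $\eta\sum_r\mathbb E[f_r]\le2n/K$. By (6), $\mathbb E[SW]=O(n/K)$, and Lemma 1 completes the proof. ∎
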